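# Monotonically Coupled Communication Games: Reaching the Approximate Core at the Optimal Rate Without Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies games in which each user controls a scalar action, is weakly harmed when other users raise theirs, and has a utility that is quasi-concave in the joint action. First, we give a deterministic, synchronous update rule in which a user observes only its own utility and remembers only its best past value. Suppose actions lie in $[0,1]$ and each user's marginal utility in its own action is at most $L$. Then $T$ stages of the rule, started from the maximal actions or from a Nash equilibrium, produce a profile in the $2L/T$-core. The bound is independent of the number of users and of the pattern and strength of their coupling. Second, we show that this rate is optimal up to a constant: with sufficiently many users, even a central controller that observes all utilities cannot guarantee accuracy $1/(32(T+1))$. No bound independent of the number of users survives if monotonicity or quasi-concavity is dropped. Third, for strictly coupled product-form games with positive initial utilities, we sustain the outcome as an approximate conjectural equilibrium whose beliefs are the true long-run reactions of the other users. Applications include multi-hop flow control, random access and power control.

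## I. Introduction

Users who share a communication resource usually overuse it at a Nash equilibrium (NE). The standard remedy is to exchange prices or other coordination messages [2]. A basic question is how much of this exchange efficiency actually requires.

Su and van der Schaar [1] showed that in certain linearly coupled games no messages are needed at run time. For utilities $a_n^{\beta_n}(\mu-\sum_m\tau_ma_m)$, best responses to linear beliefs with slopes $\lambda_n$ converge to the Pareto boundary if $\sum_n\tau_n/\lambda_n=1$. The coordination is thus moved into the initialization, which must know the model and satisfy a joint constraint. The beliefs are also required to be correct only at the equilibrium itself. Nonlinear coupling was left open. Later work obtains message-free optimality for particular models such as random access [3], and shows that conjectures can arise from learning [4].

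A second line of work assumes only that users observe their own payoffs. Randomized aspiration rules select efficient outcomes of finite games in the long run [5]–[7], without time bounds that are uniform in the number of users. Trial and error leads to collusion in Cournot markets [8]. With continuous actions and negative externalities, users can reach prescribed utility targets [9], [10], but feasible targets must be supplied in advance.

On the cooperative side, the core strengthens efficiency by requiring that no coalition do better on its own. The $\alpha$-core is nonempty in compact, continuous, quasi-concave games [11]. For finite games with monotone externalities, Masuzawa [12] computes a core point centrally in time polynomial in the numbers of users and actions. For concave public goods economies, Elliott and Golub [13] characterize efficiency spectrally, and Bodwin [14] tests core membership with $O(N)$ convex programs, where $N$ is the number of users. The core is also connected to gradual contributions [15] and can be implemented by announced commitments [16].

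In this paper we determine, up to a constant factor, how many stages are needed to reach the approximate core of an unknown quasi-concave game with scalar actions and negative externalities, in the worst case over $N$. With action ranges and own marginal utilities bounded by one, the answer for accuracy $\epsilon$ is $\Theta(1/\epsilon)$, **with or without message exchange**. We know of no earlier bound for this class that is independent of $N$, even for a centralized method. By contrast, in the same class, maximizing the average utility takes $\Omega(N/\log N)$ stages and finding an approximate NE takes $2^{\Omega(N)}$. For strictly coupled product-form games with positive initial utilities, we also sustain the outcome with beliefs that remain correct away from the equilibrium.

Section II introduces the model. Section III presents the rule and its convergence rate, and Section IV proves the lower bounds. Section V treats conjectural equilibrium, and Section VI concludes.

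## II. Game Model

### A. Monotonically Coupled Games

User $n\in\mathcal N=\{1,\dots,N\}$ chooses $a_n$ from a closed interval $\mathcal A_n\subseteq\mathbb R$ with infimum $\underline a_n\ge-\infty$. Let $\mathcal A=\prod_n\mathcal A_n$. Utilities are functions $u_n:\mathcal A\to[-\infty,\infty)$, where $-\infty$ is allowed so that we can take logarithms. Vector inequalities, minima and positive parts are componentwise.

**Definition 1.** A game is *monotonically coupled* if, for every $n$:

- **B1:** $u_n$ is non-increasing in $a_m$ for every $m\ne n$.
- **B2:** $u_n$ is quasi-concave on $\mathcal A$.
- **B3:** $u_n(a)-L_na_n$ is non-increasing in $a_n$, for a constant $L_n>0$ known to user $n$.

We assume no smoothness, symmetry or connectivity, and no bound on the effect of one user on another. Together, B1 and B3 say that

$$
b\le c\quad\Longrightarrow\quad u_n(b)\ge u_n(c)-L_n(c_n-b_n).\tag{1}
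$$

A *status quo* is a profile $a^0$ at which no user gains by unilaterally raising its action. Every NE is a status quo. So is the profile of maximal actions, if there is one, and users can select it without knowing the utilities.

**Definition 2.** Fix a status quo $a^0$. A profile $z\in\mathcal A$ is *available* to a nonempty coalition $S\subseteq\mathcal N$ if $z_m\ge a_m^0$ for all $m\notin S$. A profile $a$ is in the *$\eta$-core* if, for every $S$ and every $z$ available to $S$, some $n\in S$ has $u_n(z)\le u_n(a)+\eta$.

Taking $S=\mathcal N$ gives weak Pareto optimality up to $\eta$. Singletons give individual rationality, $u_n(a)\ge u_n(a^0)-\eta$. If $a^0$ is the maximal profile and B1 holds, the $0$-core is the usual $\alpha$-core.

### B. Illustrative Examples

We call a game *product-form* if $\mathcal A_n=[0,\bar a_n]$ and

$$
u_n(a)=a_n^{\beta_n}s_n(a),\qquad\beta_n>0,\tag{2}
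$$

where the state $s_n\ge0$ is continuous and non-increasing in every coordinate, $s_n(0)>0$, and $\log s_n(e^{x_1},\dots,e^{x_N})$ is concave in $x$. With actions $\log a_n$ and utilities $\log u_n$, such a game satisfies B1–B3 with $L_n=\beta_n$. The concavity condition holds whenever the non-increasing function $s_n$ is log-concave.

*1) Linear coupling.* The state may be any product of factors $(\mu-\sum_m\tau_ma_m)^+$ with $\mu>0$ and $\tau_m\ge0$. This includes the Type I games of [1], with $s_n=\prod_{m\ne n}(\mu_m-\tau_ma_m)^+$, the Type II games, with $s_n=(\mu-\sum_m\tau_ma_m)^+$, and their compositions. Users need not share factors, so random access on any directed interference graph is also included.

*2) Multi-hop flow control.* Let user $n$ send at rate $a_n$ through a set $\mathcal L_n$ of exponential servers. Its reciprocal delay is

$$
s_n(a)=\Big[\sum_{l\in\mathcal L_n}\Big(\mu_l-\sum_{m:\,l\in\mathcal L_m}a_m\Big)^{-1}\Big]^{-1},
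$$

with $s_n=0$ if one of these servers is saturated. It is log-concave because sums of log-convex functions are log-convex.

*3) Energy-efficient power control.* Let $u_n=(1-e^{-\Gamma_n})^k/a_n$ with $k>0$ and $\Gamma_n=G_{nn}a_n/(N_0+\sum_{m\ne n}G_{nm}a_m)$, where powers lie in compact positive intervals. Here $\log\Gamma_n$ is concave in the log-powers, and $y\mapsto\log(1-e^{-e^y})$ is concave with slope in $(0,1)$. Hence B1–B3 hold in logarithmic coordinates with $L_n=k$.

## III. Reaching the Core Without Messages

### A. The Record Rule

Fix a tolerance $\epsilon>0$ and start at a status quo $a^0$. Write $u_n^t=u_n(a^t)$, and define the *record* and the *shortfall* of user $n$ by

$$
M_n^t=\max_{0\le j\le t}u_n^j,\qquad D_n^t=M_n^t-u_n^t,
$$

with $D_n^t=0$ if both terms are $-\infty$. Under the *record rule*, all users update simultaneously by

$$
a_n^{t+1}=\max\Big\{\underline a_n,\ a_n^t-\frac{\epsilon-D_n^t}{L_n}\Big\}.\tag{3}
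$$

In the language of [1], the user holds the pessimistic linear belief $u_n^t+L_n(a_n-a_n^t)$ about the result of backing off. It chooses the smallest action whose believed utility is within $\epsilon$ of its record. For a fixed target this is a tracking iteration of the kind used in [9], [10]. Best past payoffs appear as benchmarks in the safe experimentation dynamics of [17].

**Theorem 1.** Under B1 and B3, the record rule satisfies $a^{t+1}\le a^t$ and $0\le D_n^t\le\epsilon$ for all $n$ and $t$. Thus no user ever falls more than $\epsilon$ below a utility it has previously received.

*Proof:* Initially all shortfalls are zero. Suppose they are at most $\epsilon$ at stage $t$. Then $a^{t+1}\in\mathcal A$ and $a^{t+1}\le a^t$. By (1),

$$
u_n^{t+1}\ge u_n^t-(\epsilon-D_n^t)=M_n^t-\epsilon.
$$

Since $M_n^{t+1}=\max\{M_n^t,u_n^{t+1}\}$, it follows that $D_n^{t+1}\le\epsilon$. ∎

### B. Convergence Rate

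A user whose shortfall approaches $\epsilon$ almost stops, and this can slow down every user that depends on it. The main theorem shows that such a slowdown cannot keep a coalition from reaching, on schedule, a profile that all its members prefer to their records.

**Theorem 2.** Assume B1–B3. Let $z$ be available to $S$, and let $T\ge1$ satisfy $T\epsilon\ge L_n(a_n^0-z_n)$ for all $n\in S$. Then some $n\in S$ has

$$
u_n(z)\le M_n^T+\epsilon\le u_n(a^T)+2\epsilon.\tag{4}
$$

In particular, if $R=\max_nL_n(a_n^0-\underline a_n)$ is finite, then $a^T$ is in the $2\epsilon$-core for every $T\ge\max\{1,R/\epsilon\}$. If $\mathcal A=[0,1]^N$ and $L_n\le L$, the choice $\epsilon=L/T$ puts $a^T$ in the $2L/T$-core.

*Proof:* The second inequality in (4) follows from Theorem 1. Suppose the first fails for every $n\in S$. If $a_n^t>z_n$, then $a_n^0>z_n$, so $n\in S$. Therefore

$$
u_n(z)>u_n^t\quad\text{whenever }t\le T\text{ and }a_n^t>z_n.\tag{5}
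$$

*Step 1: $a^T\le z$.* Define the remaining distance, the permitted step and the actual step by

$$
w^t=(a^t-z)^+,\qquad\sigma_n^t=\frac{\epsilon-D_n^t}{L_n},\qquad v^t=a^t-a^{t+1}.
$$

Then $v_n^t=\min\{\sigma_n^t,\,a_n^t-\underline a_n\}$ and $0\le v_n^t\le\sigma_n^t\le\epsilon/L_n$. We prove by induction that

$$
v^t\ge\frac{w^t}{T-t},\qquad 0\le t\le T-1.\tag{6}
$$

Since $a_n^t-\underline a_n\ge w_n^t$, it suffices at each stage to show that $\sigma_n^t\ge w_n^t/(T-t)$ whenever $w_n^t>0$. For $t=0$ this is the assumption on $T$.

Let $1\le t\le T-1$ and put $k=T-t$. The induction hypothesis is $w^{t-1}\le(k+1)v^{t-1}$, so

$$
w^t=(w^{t-1}-v^{t-1})^+\le k\,v^{t-1}.\tag{7}
$$

Fix $n$ with $w_n^t>0$. If $D_n^t=0$, then $\sigma_n^t=\epsilon/L_n\ge v_n^{t-1}\ge w_n^t/k$, as required.

If $D_n^t>0$, then $M_n^t=M_n^{t-1}$ is finite. By Theorem 1, $u_n^{t-1}$ and $u_n^t$ are finite too, and

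$$
\sigma_n^t=\sigma_n^{t-1}+\frac{u_n^t-u_n^{t-1}}{L_n}.\tag{8}
$$

Consider the profiles

$$
p=a^t+\frac{w^t}{k},\qquad q=a^t-w^t=\min\{a^t,z\}.
$$

By (7), $a^t\le p\le a^{t-1}$. Both $p$ and $q$ are therefore in $\mathcal A$, and $a^t=(kp+q)/(k+1)$. Since $q\le z$ and $q_n=z_n$, B1 and (5) give $u_n(q)\ge u_n(z)>u_n^t$. By B2, $u_n^t\ge\min\{u_n(p),u_n(q)\}$, so necessarily $u_n^t\ge u_n(p)$. Applying (1) to $p\le a^{t-1}$ yields

$$
u_n^t\ge u_n(p)\ge u_n^{t-1}-L_n\Big(v_n^{t-1}-\frac{w_n^t}{k}\Big).
$$

Substituting in (8), we obtain

$$
\sigma_n^t\ge\sigma_n^{t-1}-v_n^{t-1}+\frac{w_n^t}{k}\ge\frac{w_n^t}{k}.
$$

This proves (6). At $t=T-1$ it gives $w^T=0$.

*Step 2: the last user to pass $z$.* Let $t\le T$ be the first stage with $a^t\le z$. If $t=0$, then B1 and the status quo property give

$$
u_n(z)\le u_n(z_n,a^0_{-n})\le u_n^0
$$

for every $n$, a contradiction. If $t\ge1$, some user has $a_n^t\le z_n<a_n^{t-1}$, and this user is in $S$. Applying (1) to $a^t\le z$,

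$$
u_n(z)\le u_n^t+L_n(z_n-a_n^t)\le u_n^t+L_nv_n^{t-1}\le M_n^T+\epsilon,
$$

which is again a contradiction. ∎

**Remark 1.** Step 2 is a discrete form of a known crossing argument for monotone externalities; see [14, Lemma 11] and compare [15]. The new ingredient is (6). A single trajectory satisfies it for every potential blocking profile at once, although no user knows any of these profiles.

**Remark 2.** The rule tolerates measurement errors. Suppose utilities are finite and are observed with error at most $\nu$. Let each user add $2\nu t$ to its observation at stage $t$ before computing its shortfall. The increments of the adjusted observations are at least the true increments. Hence the computed shortfalls stay in $[0,\epsilon]$, (8) holds with "$\ge$", and both steps go through for the true records. For $T\ge\max\{1,R/\epsilon\}$, the profile $a^T$ is then in the $(2\epsilon+2\nu(T+1))$-core.

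### C. Pareto Boundary of Product-Form Games

Consider a product-form game with a status quo $a^0$ whose coordinates are positive. Rule (3), applied in logarithmic coordinates, becomes

$$
a_n^{t+1}=a_n^t\Big(\frac{e^{-\epsilon}M_n^t}{u_n^t}\Big)^{1/\beta_n},\tag{9}
$$

where $M_n^t$ is now the record of the utility (2) and $0/0=1$. Theorem 1 gives $u_n^t\ge e^{-\epsilon}M_n^t$.

**Theorem 3.** In a product-form game under (9), let $T\ge1$ satisfy

$$
e^{T\epsilon}M_n^T\ge(a_n^0)^{\beta_n}s_n(0)\quad\text{for all }n.\tag{10}
$$

If all initial utilities are positive, this holds whenever $T\ge\epsilon^{-1}\max_n\log[s_n(0)/s_n(a^0)]$.

(a) For every $S$ and every $z$ available to $S$, some $n\in S$ has $u_n(z)\le e^{2\epsilon}u_n(a^T)$.

(b) Suppose also that lowering $a_n$ strictly raises $s_m$ whenever $m\ne n$ and $s_m>0$. Then there are a Pareto-optimal profile $z^*$ and a number $\rho\in[1,e^{2\epsilon}]$ such that $u_n(z^*)=\rho\,u_n(a^T)$ for every user $n$.

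*Proof:* The sufficient condition follows from $M_n^T\ge u_n^0$. Note that (10) makes $M_n^T$, and hence $u_n(a^T)$, positive.

Suppose (a) fails for $S$ and $z$. Then all coordinates of $z$ are positive, and $z_n^{\beta_n}s_n(0)\ge u_n(z)>M_n^T$ for $n\in S$. By (10), $\beta_n\log(a_n^0/z_n)\le T\epsilon$ for these users. This contradicts Theorem 2 in logarithmic coordinates.

For (b), let $z^*$ maximize $\min_nu_n(z)/u_n(a^T)$ over the compact set $\mathcal A$, and let $\rho$ be the maximum. By (a), $1\le\rho\le e^{2\epsilon}$. At any maximizer all the ratios equal $\rho$. Otherwise a user with a larger ratio could lower its action slightly, which would make every ratio exceed $\rho$. A profile that weakly dominates $z^*$ is itself a maximizer, so it has the same utilities. Hence $z^*$ is Pareto optimal. ∎

**Remark 3.** At the positive NE of a Type II game, $s_n=\mu/(1+\sum_m\beta_m)$ [1]. Starting there, $\lceil\epsilon^{-1}\log(1+\sum_m\beta_m)\rceil$ stages bring every user within a factor $e^{2\epsilon}$ of a common Pareto-optimal point. To run (9), a user needs neither $\mu$, nor any $\tau_m$, nor $N$.

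## IV. The Value of Message Exchange

### A. Optimality of the Rate

A *coordinated protocol* is a randomized central controller that chooses the entire joint action at each stage and then observes all $N$ utilities exactly. It knows the action sets and the constants $L_n$, but learns about the utility functions only through these observations. It can simulate any payoff-based distributed scheme with unlimited messages.

Throughout this section $\mathcal A=[0,1]^N$, $L_n=1$, and the status quo is the maximal profile.

**Theorem 4.** Let $K\ge1$. In each case below there is a distribution over games such that, for every coordinated protocol, the profile chosen after $K-1$ observations is outside the $\eta$-core with probability at least $3/4$.

(a) The games satisfy B1–B3 with concave utilities, $N=O(K^4\log 2K)$, and $\eta=1/(32K)$.

(b) The games satisfy B1 and B3, $N=O(K\log 2K)$, and $\eta=1/32$.

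*Proof:* We hide information in layers that can be uncovered only one at a time, as in Nemirovski's lower bound for parallel convex optimization [18]. Choose parameters as follows.

- In case (a), let $r=2K$, $\gamma=1/(16K)$ and $\phi(y)=y$.
- In case (b), let $r=2$ and $\gamma=1/16$. Let $\phi$ be $0$ on $[0,\frac14]$, $1$ on $[\frac12,1]$, and linear in between.

In both cases $\eta=\gamma/2$. Put $J=\lceil\gamma^{-2}\ln 2K\rceil$, and divide $N=KrJ$ users into layers $V_1,\dots,V_K$ of size $rJ$. Independently choose uniformly random subsets $H_i\subset V_i$ of size $J$.

Use the variables $x_n=1-a_n$. Let $P_i(x)$ and $Q_i(x)$ be the averages of $x$ over $V_i$ and $H_i$, respectively, and set $P_0=1$ and $Q_0=0$. For $n\in V_i$ define

$$
g_n=\begin{cases}P_{i-1},&n\notin H_i,\\ \min\{P_{i-1},\,Q_{i-1}+\gamma\},&n\in H_i,\end{cases}
\qquad
u_n=\min\{\phi(g_n)-x_n+\gamma,\ 2\gamma P_K\}.\tag{11}
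$$

The function $u_n+x_n$ is non-decreasing in every coordinate of $x$, which gives B1 and B3. In case (a), $u_n$ is a minimum of affine functions and so is concave. We say that $x$ *exposes* layer $i$ if $P_i(x)>Q_i(x)+\gamma$.

*Step 1: every profile in the $\eta$-core exposes layer $K$.* Construct a comparison profile layer by layer, setting $x_n=0$ on $H_i$ and $x_n=\phi(P_{i-1})$ on $V_i\setminus H_i$. Then $P_i=(1-1/r)\phi(P_{i-1})$. This gives $P_K=(1-\frac1{2K})^K\ge\frac12$ in case (a), and $P_K=\frac12$ in case (b). Every user therefore receives at least $\gamma$. At the status quo $x=0$, every user receives $0$.

Now let $x$ be in the $\gamma/2$-core. By comparison with the first profile, some user has utility at least $\gamma/2$, so $P_K(x)\ge\frac14$. By comparison with the status quo, every user has utility at least $-\gamma/2$, so

$$
x_n\le\phi(g_n)+\tfrac32\gamma\quad\text{for all }n.
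$$

In case (a), averaging over $H_i$ gives $Q_i\le Q_{i-1}+\frac52\gamma$. Hence $Q_K+\gamma\le\frac72K\gamma<\frac14$. In case (b), $\phi(\frac52\gamma)=0$, so induction gives $Q_i\le\frac32\gamma$, and again $Q_K+\gamma<\frac14$. In both cases $x$ exposes layer $K$.

*Step 2: the protocol is unlikely to expose layer $K$.* Fix the protocol's internal randomness. For $j\ge1$, let $u^{(j)}$ be obtained from (11) by setting $g_n=P_{i-1}$ for all $n\in V_i$ with $i>j$. This function depends only on $H_1,\dots,H_j$. It agrees with $u$ at every profile that exposes none of the layers $j,\dots,K$.

Consider an auxiliary run in which the $j$th chosen profile $x^j$ is answered by $u^{(j)}(x^j)$. Then $x^j$ depends only on $H_1,\dots,H_{j-1}$, so it is independent of $H_i$ for $i\ge j$.

Hoeffding's inequality [19] states that the mean of $J$ numbers sampled without replacement from a population in $[0,1]$ falls more than $\gamma$ below the population mean with probability at most $e^{-2J\gamma^2}$. Thus, for $i\ge j$, the profile $x^j$ exposes layer $i$ with probability at most $1/(4K^2)$. With probability at least $3/4$, this happens for no pair $1\le j\le i\le K$. On that event the auxiliary and true runs coincide, by induction on $j$, and $x^K$ does not expose layer $K$. Step 1 completes the proof. ∎

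**Remark 4.** After $T$ observations, the record rule guarantees accuracy $2/T$, while no coordinated protocol guarantees $1/(32(T+1))$ for all $N$. In the worst case, unlimited communication therefore gains at most a constant factor. Part (b) shows that $\Omega(N/\log N)$ stages can be necessary without quasi-concavity.

### B. Other Couplings and Other Solution Concepts

The next theorem shows that monotonicity is also needed, and that two familiar alternatives to the core admit no bound independent of $N$.

We use the following result of Babichenko [20], which builds on [21]. There are constants $\Lambda,\eta_0>0$ with this property. If a randomized algorithm finds, with probability at least $1/2$, a point with $\|f(y)-y\|_\infty\le\eta_0$ for every $f:[0,1]^k\to[0,1]^k$ that is $\Lambda$-Lipschitz in the maximum norm, then it needs $2^{\Omega(k)}$ evaluations of $f$.

**Theorem 5.** Let $N$ be even. A coordinated protocol that succeeds with probability at least $1/2$ in every game of the stated class needs:

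(a) $\Omega(N/\log N)$ stages to find a profile in the $1/3$-core, under B2 and B3 alone;

(b) $\Omega(N/\log N)$ stages to maximize $\frac1N\sum_nu_n$ to within $1/8$, under B1–B3;

(c) $2^{\Omega(N)}$ stages to find a profile at which no user can unilaterally gain more than $\eta_0/3$, under B1–B3.

*Proof:* For (a) and (b), choose $H\subset\mathcal N$ uniformly among the sets of size $N/2$, and write $Z(a)=\{n:a_n\le\frac12\}$.

In (a), give every user the utility $-\|a-\mathbf 1_{\mathcal N\setminus H}\|_\infty$. A successful profile has $Z(a)=H$.

In (b), let $u_n=a_n-\max_{m\in H}a_m$. The average utility equals $\frac12$ at $\mathbf 1_{\mathcal N\setminus H}$ and is always at most

$$
\frac12-\frac12\max_{m\in H}a_m-\frac1N\sum_{n\notin H}(1-a_n).
$$

A successful profile therefore has $H\subseteq Z(a)$ and $|Z(a)|\le3N/4$.

In both cases a given output succeeds for at most $2^{3N/4}$ sets $H$, and a given profile has at most $2N$ possible observations. Fix the protocol's randomness and use $\binom N{N/2}\ge2^N/(N+1)$. The success probability after $T$ stages is then at most $(N+1)(2N)^T2^{-N/4}$, which proves both bounds.

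For (c), let $N=2k$ and let $f$ be $\Lambda$-Lipschitz. Let $\hat f$ be its piecewise linear interpolation on the standard (Kuhn) triangulation of a grid with spacing at most $\eta_0/(3\Lambda)$. Then $\|\hat f-f\|_\infty\le\eta_0/3$, and one value of $\hat f$ requires at most $k+1$ values of $f$.

Let the affine equations $\ell_j(y)=0$ describe the hyperplanes containing the facets of the triangulation, and put

$$
\psi(y)=C\sum_j|\ell_j(y)|+C'\sum_my_m.
$$

The gradients of $\hat f_n$ are bounded uniformly in $f$. Taking first $C$ and then $C'$ large, independently of $f$, therefore makes both $\psi+\hat f_n$ and $\psi-\hat f_n$ convex and non-decreasing.

We now adapt the imitation game used in [20]. For joint actions $(p,y)\in[0,1]^{2k}$ and $n\le k$, set

$$
u_n=-|p_n-\hat f_n(y)|-\psi(y),\qquad u_{k+n}=-|y_n-p_n|-p_n.
$$

Expanding the absolute values writes each utility as a minimum of two concave functions satisfying B1 and B3. If no user can gain more than $\eta_0/3$, then $\|p-\hat f(y)\|_\infty$ and $\|y-p\|_\infty$ are both at most $\eta_0/3$. Hence $\|f(y)-y\|_\infty\le\eta_0$. Each stage can be simulated with $k+1$ evaluations of $f$, so the cited bound applies. ∎

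## V. Conjectural Equilibrium With Correct Beliefs

### A. Sustaining the Outcome

A conjectural equilibrium consists of a profile $a^*$ and beliefs $\tilde s_n(a_n)$ such that $\tilde s_n(a_n^*)=s_n(a^*)$ and $a_n^*$ maximizes $a_n^{\beta_n}\tilde s_n(a_n)$. Since beliefs about other actions are unrestricted, every positive operating point of a Type II game qualifies [1, Theorem 3]. We now ask for beliefs that correctly predict the long-run result of every action.

Consider a product-form game with positive initial utilities that is *strictly coupled*: for some $\kappa>0$,

$$
s_m(a-h\mathbf e_n)\ge e^{\kappa h}s_m(a)\qquad(m\ne n,\ 0\le h\le a_n),\tag{12}
$$

where $\mathbf e_n$ is the $n$th unit vector. Type II games satisfy (12) with $\kappa=\min_n\tau_n/\mu$.

Let the users run (9) until a common stage $T\ge1$ satisfying (10), and put $a^*=a^T$ and $u_n^*=u_n(a^*)$. From then on they use the *holding rule*

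$$
a_n^{t+1}=\min\Big\{a_n^0,\ \max\big\{a_n^t,\ (u_n^*/s_n(a^t))^{1/\beta_n}\big\}\Big\},\tag{13}
$$

with $u_n^*/0=\infty$. A user whose utility drops raises its action to restore it, but never beyond the status quo. The profile $a^*$ is a rest point of (13). Define

$$
\alpha=\min_n\Big(\frac{u_n(a^0)}{s_n(0)}\Big)^{1/\beta_n},\qquad\beta=\max_n\beta_n,\qquad c(\epsilon)=e^{2\epsilon}\Big(1-\frac{2\epsilon}{\kappa\alpha}\Big)^{-\beta}.
$$

For a fixed game and status quo, $c(\epsilon)=1+O(\epsilon)$. Unlike the bound in Theorem 2, the constant here depends on the game.

**Theorem 6.** Consider a strictly coupled product-form game with positive initial utilities, and let $\epsilon<\kappa\alpha/2$. Suppose that after stage $T$ a nonempty coalition $S$ plays an arbitrary sequence of actions, while all other users follow (13). Then

$$
\limsup_{t\to\infty}\ \min_{n\in S}\frac{u_n(a^t)}{u_n^*}\le c(\epsilon).\tag{14}
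$$

In particular, if user $n$ alone switches permanently to $a_n$, its state converges to a limit $\tilde s_n(a_n)$. These beliefs satisfy $\tilde s_n(a_n^*)=s_n(a^*)$ and $a_n^{\beta_n}\tilde s_n(a_n)\le c(\epsilon)u_n^*$ for every $a_n\in\mathcal A_n$.

*Proof:* The actions of the users outside $S$ are non-decreasing and bounded by their status quo values, so they converge. If (14) fails, the play has a limit point $z$ with $u_n(z)>c(\epsilon)u_n^*$ for all $n\in S$.

Let $S'=\{m\notin S:z_m<a_m^0\}$. For $m\in S'$ the cap in (13) never binds, so $(a_m^{t+1})^{\beta_m}s_m(a^t)\ge u_m^*$. Passing to the limit gives $u_m(z)\ge u_m^*$.

Pick $n\in S$. Since $u_n(z)>e^{2\epsilon}u_n^*\ge u_n(a^0)$, we have $z_n>\alpha$. Choose $h\in(2\epsilon/\kappa,\alpha)$ so close to $2\epsilon/\kappa$ that $(1-h/\alpha)^\beta u_n(z)>e^{2\epsilon}u_n^*$, and put $z'=z-h\mathbf e_n$. Because $s_n$ is non-increasing,

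$$
u_n(z')\ge(1-h/z_n)^{\beta_n}u_n(z)>e^{2\epsilon}u_n^*.
$$

By (12), every other $m\in S\cup S'$ has $u_m(z')\ge e^{\kappa h}u_m(z)>e^{2\epsilon}u_m^*$. The remaining users are at the status quo, so $z'$ is available to $S\cup S'$. This contradicts Theorem 3(a).

For a permanent unilateral switch, all actions converge. The final claims follow from (14), continuity, and the fact that $a^*$ is a rest point. ∎

**Remark 5.** This reaction explains the belief slopes prescribed in [1]. At an interior Pareto point of a Type II game with proportional fairness weights $\omega_m$ summing to one, we have $\tau_ma_m=\omega_m\beta_ms$. Suppose user $n$ raises its action while the others hold $a_m^{\beta_m}s$ constant. Then $\tau_m\,da_m=-\omega_m\,ds$ for $m\ne n$, and

$$
ds=-\tau_n\,da_n+(1-\omega_n)\,ds,\qquad\text{so}\qquad-\frac{ds}{da_n}=\frac{\tau_n}{\omega_n}.
$$

This is exactly the slope $\lambda_n$ in [1, Theorem 6].

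### B. Discussion

Table I compares the two approaches. When the coupling is of Type II and is known, the method of [1] converges geometrically and lets a designer choose the fairness weights. The record rule applies to unknown nonlinear couplings and controls all coalitions, but it does not optimize a prescribed welfare function. By Theorem 5(b), no protocol can do so in a number of stages independent of $N$.

**Table I. Linear beliefs and the record rule**

| | Linear beliefs [1] | Record rule |
|---|---|---|
| Games | Type II | B1–B3 |
| Initialization | $\sum_n\tau_n/\lambda_n=1$ | Common $\epsilon$, start at a status quo |
| Outcome | Exact Pareto point in the limit | $2\epsilon$-core after $\lceil R/\epsilon\rceil$ stages |
| Beliefs | Correct at the equilibrium action | Correct at every action, under the assumptions of Theorem 6 |

Both approaches assume that users follow the protocol while it converges. Theorem 6 concerns deviations after the learning phase and does not exclude manipulation during it.

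## VI. Conclusion

In quasi-concave games with scalar actions and negative externalities, users reach the approximate core by backing off as long as their utilities stay close to their own records. For bounded action ranges and bounded own marginal utilities, the error is $O(1/T)$ for any number of users, and in the worst case central coordination cannot improve this order. In strictly coupled product-form games with positive initial utilities, the outcome is also an approximate conjectural equilibrium with correct long-run beliefs. It remains open whether the same rate is attainable with asynchronous updates, and what is possible when actions are vectors.
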